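# Block Output Codes and the Limits of Regret Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive error correcting output codes (SECOC) turn binary regret $\epsilon$ into multiclass regret $4\sqrt\epsilon$. We ask how far this can be improved by a black-box reduction that makes $T$ adaptive calls to a binary learner whose regret is at most a known $\epsilon<1/2$. The reduction may build one binary example from many multiclass examples, provided that its sample sizes do not depend on the feature space. There are two answers:

1. For fixed $T$ and at least a constant times $\epsilon^{-1/2}\ln(1/\epsilon)$ classes, every such reduction can be forced to classification regret $\Omega(\epsilon^{T/2}/\ln^T(1/\epsilon))$. A block version of SECOC achieves $2(2\epsilon)^{T/2}$ with high probability, for any number of classes. Thus, with many classes, each call is worth a factor of $\sqrt\epsilon$, up to logarithms.
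2. For log loss on $k$ classes the answer is exact. If $1/(2\epsilon)$ is not an integer, the infimum of the regrets achievable with arbitrarily high confidence is $\lceil 1/(2\epsilon)\rceil^{-T}\ln k$.

## 1 Introduction

**Background:** The regret of a predictor is its loss minus the loss of the best possible predictor. Langford and Beygelzimer [8] showed that one binary classifier with regret $\epsilon$ yields a $k$-class classifier with regret $4\sqrt\epsilon$, whatever $k$ is. Their binary problems combine a Hadamard code with random thresholds. They observed that a different construction seemed necessary to remove the square root.

**Motivation:** SECOC encodes one example at a time. A black-box reduction is free to encode a block of examples, so a lower bound for all reductions has to allow this. Blocks turn out to matter. With them, three calls already give multiclass regret $O(\epsilon^{3/2})$, which for small $\epsilon$ is below the regret of the binary learner itself.

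Our main result (Theorem 3) is that the square root survives this freedom. With many classes, the optimal exponent for $T$ calls is $T/2$, regardless of the block length, the encoder and the decoder.

**General Comment:** The results concern what follows from a regret guarantee alone. The binary problems we create contain parities, and we do not claim that practical learners solve them well.

**Context:** The best previous transform we know of is that of error-correcting tournaments [1]. They use $O(\log k)$ adaptive rounds and give a constant multiple of the average binary regret. The same paper proves a lower bound of 2 on this ratio in a per-example model, which does not cover blocks. Square-root lower bounds are known for sufficiently smooth, locally strongly convex surrogate losses [3]. They do not apply to arbitrary binary encodings.

The ingredients of our upper bound come from coding and cryptography. Hashing a block down to its conditional entropy is due to Slepian and Wolf [10], and predicting a random parity to Goldreich and Levin [4]. Håstad, Impagliazzo, Levin and Luby [5] combine repetition with hashing at a guessed entropy. Our decoder adapts the passage from distinguishers to log-loss predictors of Vadhan and Zheng [11]; see also [6]. Coding methods have been applied to boosting in [2, 9]. The contribution here is the regret transform these ideas give and, above all, the matching lower bounds.

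## 2 The Block-SECOC Reduction

**Definition 1.** A *$k$-class problem* is a distribution $D$ on $X\times[k]$. Write $p(x)$ for the conditional distribution of the label. The regret of $h:X\to[k]$ is
$$r(D,h)=E_x\big[\max_y p(y|x)-p(h(x)|x)\big].$$
For a map $q$ from $X$ to distributions on $[k]$, let $\mathrm{loss}(q)=E_D[-\ln q(y|x)]$ and $H=\mathrm{loss}(p)$. The log-loss and squared-loss regrets of $q$ are
$$r_{\log}(D,q)=\mathrm{loss}(q)-H,\qquad r_2(D,q)=E_x\|q(x)-p(x)\|_2^2 .$$

**Definition 2.** A *$T$-call reduction* is a randomized procedure with a sample bound $m$. The bound may depend on $k,\epsilon,T$ and the desired accuracy and confidence, but not on $X$ or $D$.

- Before each call, and after the last, the reduction receives $m$ fresh examples from $D$.
- In a call it names an *encoder*: a randomized map from $(X\times[k])^m$ to $\Omega\times\{-1,1\}$, for a feature space $\Omega$ of its choice. Applied to $D^m$, the encoder defines a binary problem.
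- An *$\epsilon$-oracle* answers with any classifier $b:\Omega\to\{-1,1\}$ of regret at most $\epsilon$ on that problem. The answer may depend on $D$ and on the run so far.

Encoders and the final predictor may depend arbitrarily on everything received earlier. Computation is unrestricted.

Several binary problems can be merged into one call by adding their index as a feature [8]. An encoder can also simulate bounded importance weights to any accuracy by rejection sampling [12], provided their mean is bounded below independently of $X$ and $D$.

Identify the labels with distinct vectors in $\mathbb F_2^{\lceil\log_2k\rceil}$. A block $\mathbf y=(y_1,\dots,y_m)$ is then a binary vector, and its Hadamard codeword has entries $\chi_s(\mathbf y)=(-1)^{\langle s,\mathbf y\rangle}$. Our binary problem asks for one entry of this codeword, given $\ell$ others. The problem is nearly noiseless once $\ell$ sufficiently exceeds the conditional entropy of the block in bits. So where SECOC thresholds a cost, we threshold the entropy $H$.

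Fix an integer $Q\ge2$ with $\alpha=1-2(Q-1)\epsilon>0$, and an accuracy $\gamma\in(0,1]$. Let the block length $m$ be the least integer with
$$\frac{4k}{m\gamma^2}+2e^{-m\gamma/4}\le\frac\alpha4. \tag{1}$$

**Algorithm 1** Block-Encode (examples $(\mathbf x,\mathbf y)$, range $[t_{\min},t_{\max}]$)

1. Draw $i$ uniformly from $\{1,\dots,Q-1\}$. Let $t_i=t_{\min}+i(t_{\max}-t_{\min})/Q$ and $\ell=\lceil m(t_i+\gamma)/\ln2\rceil$.
2. Draw a uniform binary matrix $A$ with $\ell$ rows, and a uniform binary vector $s$.
3. Return the features $(i,\mathbf x,A,A\mathbf y,s)$ and the label $\chi_s(\mathbf y)$.

The decoder has to turn a classifier $b$ for blocks into a predictor for single examples. A *random test* for an index $i$ and a predictor $q$ is made as follows. Choose a position $j\in[m]$ uniformly, and fill the other positions with fresh examples. Redraw the labels after position $j$ from $q$. Draw $A$ and $s$ as in Algorithm 1. The test is the function
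$$g(x,y)=b(i,\mathbf x,A,A\mathbf y,s)\,\chi_s(\mathbf y),$$
where $(x,y)$ is inserted at position $j$.

For $f:X\times[k]\to\mathbb R$, let $q_f(y|x)\propto e^{f(x,y)}$. Put
$$\Lambda=8m(\ln k+\gamma)/\alpha,\qquad \eta=\gamma/(4\Lambda^2),\qquad \kappa=\gamma^2/(8\Lambda^2).$$

**Algorithm 2** Block-Decode (classifier $b$, index $i$)

1. Start from $f=0$, and repeat $\lceil2\ln k/\kappa\rceil+1$ times:
   - Draw a batch of independent random tests $g$ for $i$ and $q_f$.
   - Form the candidates $f$, $(1-\eta)f$, and $(1-\eta)f+\eta\Lambda g$ for each $g$.
   - Estimate their log losses to within $\kappa/4$ on fresh examples, and keep the best.
2. Return $q_f$.

**Algorithm 3** Block-SECOC

1. Let $q$ be uniform and $[t_{\min},t_{\max}]=[0,\ln k]$.
2. Repeat $T$ times:
   - Let $w=t_{\max}-t_{\min}$. Call the oracle on Block-Encode, and run Block-Decode for each $i$.
   - Estimate the losses of $q$ and the $Q-1$ new predictors to within $\gamma$. Replace $q$ by the best.
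   - Set $t_{\max}$ to its estimated loss plus $\gamma$, and $t_{\min}=\max\{0,\,t_{\max}-w/Q-6\gamma\}$.
3. Return $q$.

## 3 The Regret Transform

**Theorem 1.** (Block-SECOC Regret Transform) *Let $Q\ge2$ be an integer and $\epsilon<1/(2(Q-1))$. For every $D$, every $\epsilon$-oracle and every $\beta\in(0,1)$, with probability at least $1-\beta$, Block-SECOC returns $q$ with*
$$r_{\log}(D,q)\le Q^{-T}\ln k+12\gamma .$$
*Counting an evaluation of a binary classifier as one step, its time and sample size are polynomial in $k,Q,T,1/\alpha,1/\gamma$ and $\ln(1/\beta)$.*

In effect, each call determines one base-$Q$ digit of $H/\ln k$ and supplies a predictor whose loss matches it.

*Proof.* Consider one call and an index $i\le Q-1$ with $t=t_i\ge H$. We first show that $b$ does well on true labels, and then that it cannot do well on labels of higher entropy.

Since $z\ln^2z\le1$ on $[0,1]$, the variance of $\ln q(y|x)$ is at most $k$ whenever $y$ is drawn from $q(x)$. Given $\mathbf x$, list the blocks whose true probability is at least $e^{-m(t+\gamma/2)}$. By Chebyshev's inequality, $\mathbf y$ is missing from the list with probability at most $4k/(m\gamma^2)$. Another member of the list has the same hash with probability at most $e^{m(t+\gamma/2)}2^{-\ell}\le e^{-m\gamma/2}$. By (1), the optimal error at index $i$ is at most $\alpha/4$.

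The regret of $b$ at this index is at most $(Q-1)\epsilon$. Writing $C(\mathbf x,\mathbf y)=E_{A,s}[b(i,\mathbf x,A,A\mathbf y,s)\chi_s(\mathbf y)]$, we get
$$E_{D^m}C\ge1-2(Q-1)\epsilon-\alpha/2=\alpha/2. \tag{2}$$

Fix $\mathbf x$, and let $\hat b_{A,u}$ be the Fourier transform of $s\mapsto b(i,\mathbf x,A,u,s)$. Then $C(\mathbf x,\mathbf y)=E_A\hat b_{A,A\mathbf y}(\mathbf y)$. Jensen's inequality and Parseval's identity give
$$\sum_{\mathbf y}C(\mathbf x,\mathbf y)^2\le E_A\sum_{u\in\mathbb F_2^\ell}\sum_{\mathbf y}\hat b_{A,u}(\mathbf y)^2=2^\ell\le2e^{m(t+\gamma)}.$$

Let $\mathrm{ent}(q)$ be the average entropy of $q(x)$, and suppose $\mathrm{ent}(q)\ge t+2\gamma$. Draw all $m$ labels from $q$. Blocks of conditional probability above $e^{-m(t+3\gamma/2)}$ occur with probability at most $4k/(m\gamma^2)$. By Cauchy–Schwarz, the other blocks contribute at most $(e^{-m(t+3\gamma/2)}2^\ell)^{1/2}\le2e^{-m\gamma/4}$ to the mean of $C$. This mean is therefore at most $\alpha/4$.

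Define
$$\mathrm{edge}(g)=E_D\Big[g(x,y)-\sum_{y'}q(y'|x)g(x,y')\Big].$$
Replace the labels drawn from $q$ by true labels, one position at a time. By (2), the sum of the $m$ changes in the mean of $C$ is at least $\alpha/4$. So a random test has expected edge at least $\alpha/(4m)$. Edges of tests are at most 2, hence
$$\mathrm{ent}(q)\ge t+2\gamma\quad\Longrightarrow\quad\Pr\Big[\mathrm{edge}(g)\ge\frac\alpha{8m}\Big]\ge\frac\alpha{16m}. \tag{3}$$

Now consider Algorithm 2, with $q=q_f$. It maintains $\|f\|_\infty\le\Lambda$. In a direction $d$, the loss has derivative $-\mathrm{edge}(d)$, and its second derivative is everywhere at most $\|d\|_\infty^2$. Also
$$\mathrm{edge}(f)=\mathrm{ent}(q)-\mathrm{loss}(q)\le\ln k.$$

Suppose $\mathrm{loss}(q)>t+3\gamma$. If $\mathrm{ent}(q)<t+2\gamma$, then $d=-f$ has edge at least $\gamma$. Otherwise $d=\Lambda g-f$ has edge at least $\gamma$, for any test as in (3). In both cases a step of size $\eta$ lowers the loss by at least $\eta\gamma-2\eta^2\Lambda^2=\kappa$.

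Assume that all estimates are accurate, and that every batch contains a test as in (3) when the premise of (3) holds. Then the loss falls by at least $\kappa/2$ whenever it exceeds $t+3\gamma$, and it never rises by more than $\kappa/2\le\gamma$. It starts at $\ln k$, so it ends at most $t+4\gamma$.

We claim that Algorithm 3 maintains $t_{\min}\le H\le\mathrm{loss}(q)\le t_{\max}$. Put $t_Q=t_{\max}$, and take the least $i\ge1$ with $t_i\ge H$, so that $t_i\le H+w/Q$. Some candidate has loss at most $t_i+4\gamma$: the $i$th new predictor if $i<Q$, and the old predictor if $i=Q$. The new $t_{\max}$ is therefore at most $H+w/Q+6\gamma$, and it is at least the loss of the selected predictor. This proves the claim. The new width is at most $w/Q+6\gamma$, so the final width is at most $Q^{-T}\ln k+12\gamma$.

Finally, per-example losses are at most $2\Lambda+\ln k$. By (3), Hoeffding's inequality and a union bound, polynomial batch and sample sizes make our assumptions hold with probability $1-\beta$. The sample bound of Definition 2 is taken large enough to cover these samples and the block length. □

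## 4 Applications and Corollaries

A second use of the Hadamard code, this time on single labels as in [8], removes the dependence on $k$.

**Corollary 1.** (Probability Estimation) *For $Q,\epsilon$ as in Theorem 1 and any $\gamma,\beta>0$, some $T$-call reduction achieves $r_2(D,q)\le(2\ln2)\,Q^{-T}+\gamma$ with probability at least $1-\beta$.*

*Proof.* Apply Theorem 1 to the two-class problem with features $(x,s)$ and label $\chi_s(y)$, where $s$ is uniform. Let $\mu_s(x)$ and $\hat\mu_s(x)$ be the true and predicted means of this label. By Pinsker's inequality, $E(\hat\mu_s-\mu_s)^2$ is at most twice the log-loss regret.

Put $\hat p(y|x)=E_s[\hat\mu_s(x)\chi_s(y)]$. Parseval's identity gives $\|\hat p(x)-p(x)\|_2^2\le E_s(\hat\mu_s-\mu_s)^2$. Let $q(x)$ be the Euclidean projection of $\hat p(x)$ onto the simplex, which is no farther from $p(x)$. □

**Corollary 2.** (Classification) *For $0<\epsilon<1/2$ and any $k,T$ and $\beta>0$, some $T$-call reduction achieves $r(D,h)\le2(2\epsilon)^{T/2}$ with probability at least $1-\beta$.*

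*Proof.* Use Corollary 1 with $Q=\lceil1/(2\epsilon)\rceil$ and $\gamma=Q^{-T}/2$, so that $r_2\le2Q^{-T}$. Predict the label with the largest estimate. The regret at $x$ is at most the sum of two coordinate errors, and hence at most $\sqrt2\,\|q(x)-p(x)\|_2$. Therefore $r\le\sqrt{2r_2}\le2Q^{-T/2}$. □

## 5 No Reduction Can Do Much Better

**Theorem 2.** (Estimation Lower Bound) *Let $k,Q\ge2$ be integers, $\epsilon>1/(2Q)$ and $\gamma>0$. For every $T$-call reduction there are $D$ and an $\epsilon$-oracle such that, with probability at least $Q^{-T}/2$,*
$$r_{\log}(D,q)\ge Q^{-T}\ln k-\gamma\quad\text{and}\quad r_2(D,q)\ge Q^{-T}(1-1/k)-\gamma .$$

Suppose $\epsilon<1/2$ and $1/(2\epsilon)$ is not an integer. Then Theorems 1 and 2 both apply with $Q=\lceil1/(2\epsilon)\rceil$. The infimum of the log-loss regrets achievable with arbitrarily high confidence is therefore exactly $Q^{-T}\ln k$. In the same sense, Corollary 1 is optimal within a factor of 3.

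**Theorem 3.** (Classification Lower Bound) *There is an absolute constant $c>0$ with the following property. Let $T\ge1$, $0<\epsilon<1/2$ and*
$$\delta=\frac{c\sqrt{\epsilon/T}}{\ln(T/\epsilon)} .$$
*If $k\ge1/\delta$, then for every $T$-call reduction there are $D$ and an $\epsilon$-oracle such that $r(D,h)\ge\delta^T$ with probability at least $1/2$. For every $k\ge2$, the same holds with $\delta^{T+1}$ in place of $\delta^T$.*

Both proofs use an oracle that discloses the problem gradually.

### 5.1 A Lazy Oracle

Let $x$ be uniform on $X=[M]$. A problem is then a *table* $P=(p_x)_{x\in X}$ of label distributions. We let $M\to\infty$ with $k,\epsilon,T,m$ fixed.

Fix an encoder. We alter its input slightly: draw one label from $p_x$ for each $x\in X$, and use that label every time $x$ occurs in the block. This changes the binary problem by at most $m^2/M=o(1)$ in total variation.

In the altered problem, let $W_\omega(P)$ be the probability of the feature $\omega\in\Omega$. Let $S_\omega(P)$ be the probability of $(\omega,1)$ minus that of $(\omega,-1)$. Both are linear in each $p_x$ separately, and $|S_\omega|\le W_\omega$. The optimal classifier is $b_P(\omega)=\mathrm{sign}\,S_\omega(P)$, with ties broken by a fixed rule. Its error is $(1-V(P))/2$, where
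$$V(P)=\sum_\omega|S_\omega(P)|\in[0,1].$$
Note that $V$ is convex in each $p_x$. (If $\Omega$ is uncountable, use densities with respect to a measure dominating the encoder's finitely many output laws.)

The table is generated by a *refinement scheme*. There are independent random parameters $\theta_1,\dots,\theta_T$. Given these, the points of $X$ start in a common state and independently follow a Markov chain for $T+1$ steps. Step $j$ uses only parameters of index at most $j$. Every state carries a label distribution, and every transition preserves its mean. The final states define $D$.

Let $P^j$ be the table after step $j$, with one exception. A point that the reduction samples after call $i$ is *stopped*: it keeps its step-$i$ entry in all later tables $P^j$. Here $i=0$ refers to the first batch. The *lazy oracle* answers call $j$ with $b_{P^j}$.

The *history* before call $j$ consists of the reduction's coins and samples so far, $\theta_1,\dots,\theta_{j-1}$, and the states behind $P^0,\dots,P^{j-1}$. It determines the $j$th encoder, or the output if $j=T+1$. Let $\tilde P^j$ be obtained from $P^j$ by running all currently unstopped points to the end. Define
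$$R_j=\tfrac12\,E\big[V(\tilde P^j)-V(P^j)\ \big|\ \text{history before call } j,\ \theta_1,\dots,\theta_T\big].$$
We condition throughout on the reduction's at most $(T+1)m$ sample points being distinct. This has probability $1-o(1)$ and is independent of the scheme.

**Lemma 1.** *(a) Given the history before call $j$, for $j\le T+1$, the parameters $\theta_j,\dots,\theta_T$ have their original law. Given these too, the unstopped points continue independently according to the chain.*

*(b) $R_j\ge0$, and the regret of the $j$th lazy answer is $R_j+o(1)$ with probability $1-o(1)$.*

*Proof.* (a) Consider a newly sampled point. Condition on all parameters, on the paths of all other points, and on its own path so far. Because means are preserved, its label has the distribution carried by its current state, which is part of the history. The label thus says nothing further about the parameters or the other points. Likewise, the outcome of step $j$ depends only on $\theta_1,\dots,\theta_j$ and the preceding states. Induction gives (a).

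(b) Nonnegativity follows from Jensen's inequality, applied to one entry at a time.

Changing one entry moves the binary problem by at most $m/M$ in total variation. The true table differs from $\tilde P^j$ only at stopped points. Up to $o(1)$, the regret is therefore
$$\tfrac12\Big(V(\tilde P^j)-\sum_\omega b_{P^j}(\omega)S_\omega(\tilde P^j)\Big).$$
Given the states after step $j$ as well, the sum has mean $V(P^j)$, by separate linearity and independence. Apply McDiarmid's inequality [7], with differences $2m/M$, to this sum, to $V(P^j)$ and to $V(\tilde P^j)$. Each is within $o(1)$ of its conditional mean with probability $1-o(1)$, uniformly over encoders. □

To obtain a true $\epsilon$-oracle, replace any lazy answer of regret above $\epsilon$ by an optimal classifier. It then suffices to bound from below the probability that all lazy answers are valid and the output is bad. Averaging fixes the parameters and paths, and with them $D$.

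### 5.2 Proof of Theorem 2

Let $\theta_1,\dots,\theta_T$ be uniform digits in $\{0,\dots,Q-1\}$. Put $z_j=\sum_{i\le j}\theta_iQ^{-i}$ and $z_{T+1}=z_T+Q^{-T}$. Every point starts *hidden*, with the uniform label distribution. At step $j$, a hidden point is *revealed* with probability $(z_j-z_{j-1})/(1-z_{j-1})$. It then becomes a point mass $e_y$, with $y$ uniform, and stays there.

Fix the history before call $j$. For $z\in[z_{j-1},1]$, let $\phi(z)$ be the mean of $V$ when each unstopped hidden point is revealed with probability $(z-z_{j-1})/(1-z_{j-1})$. By convexity $\phi$ is nondecreasing, and it takes values in $[0,1]$.

One of the $Q$ possible intervals $[z_j,z_j+Q^{-j}]$ therefore carries an increase of at most $1/Q$. With probability at least $1/Q$, the digit $\theta_j$ selects such an interval. Since $z_{T+1}$ lies in the selected interval, we then have $R_j\le1/(2Q)<\epsilon$. By Lemma 1, all lazy answers are valid with probability at least $Q^{-T}-o(1)$.

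With probability $1-o(1)$, the last step reveals a fraction $Q^{-T}+o(1)$ of the points. At unstopped points, the new labels are independent and uniform given the output. For any distribution $q$ and uniform $y$,
$$E_y\min\{-\ln q_y,\;k\ln k\}\ge\ln k,\qquad E_y\|q-e_y\|_2^2\ge1-1/k .$$
The first inequality is immediate if some term is truncated, and is Jensen's inequality otherwise. Both variables are bounded, so their averages concentrate. All other points contribute nonnegative regret. □

### 5.3 Proof of Theorem 3

The adversary hides near-ties. Breaking a tie by $\sigma$ causes multiclass regret of order $\sigma$. We show that it can be made to matter only quadratically to every encoder.

**The scheme.** Let $L\ge7$ be an integer, $\Delta=2^{1-L}$ and $N=1/\Delta$. Then $8L\Delta\le1$ and $\sum_{n\le N}1/n\le L$.

A *random tie* is made from the following independent variables: uniform labels $y,y',y_1,\dots,y_N$, a weight $u$ uniform on $[1,2]$, and weights $u_n$ uniform on $[0,1/(nL)]$. Put
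$$p=\frac{u(e_y+e_{y'})+\sum_nu_ne_{y_n}}Z,\qquad v=\frac{e_y-e_{y'}}Z,\qquad Z=2u+\sum_nu_n\in[2,5].$$
Then $|v|\le p$ coordinatewise. To *split* the tie by $\sigma\in[0,1]$ is to replace $p$ by $p\pm\sigma v$, with a fair sign. The *gain* of a function under a split is the resulting increase in its mean. For a convex function, the gain is nonnegative and nondecreasing in $\sigma$.

Every point starts with the uniform label distribution.

- **Step 1.** The parameter $\theta_1$ is uniform on $[0,1]$. A point becomes a *live* random tie with probability $1/2$, and a uniformly random point mass with probability $\theta_1/2$. Otherwise it stays uniform. Only live ties move again.
- **Step $j$, for $2\le j\le T$.** The parameter $\theta_j=(w_1,\dots,w_L)$ is uniform on $[0,1/(2L)]^L$. A live tie stays live and unchanged with probability $1/2$. With probability $w_l$, it is split by $\sigma_l=\Delta^{j-1}2^{1-l}$ and retires. Otherwise it retires unchanged.
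- **Step $T+1$.** Every live tie is split by $\Delta^T$.

All steps preserve means. If a tie is live after step $j$, its whole future is one split by a random amount in $[0,\Delta^j]$. The law of that amount depends only on the later parameters.

We use a simple identity, of the same kind as the Margulis–Russo formula. Suppose that entries are independent, and that a parameter shifts probability from one outcome to another in each of them. The derivative of $EV$ in that parameter is then the sum, over the entries, of the mean effect of this replacement, times the rate of the shift.

**The first call.** We compare a split with the full disclosure of a label.

**Lemma 2.** *For every $a\in\mathbb R^k$ and $\sigma\le\Delta$, the gain of $|\langle a,\cdot\rangle|$ under a split by $\sigma$, averaged over a random tie, is at most*
$$25L\Delta^2\big(E_y|a_y|-|E_ya_y|\big),\qquad y\text{ uniform}.$$

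*Proof.* The variables $\xi=a_y$, $\xi'=a_{y'}$ and $\xi_n=a_{y_n}$ are i.i.d. By symmetry assume $E\xi\ge0$. The bracket then equals $2J$, where $J=E\xi^-$ and $\xi^-=\max\{-\xi,0\}$.

Put $d=|\xi-\xi'|$ and $S=u(\xi+\xi')+\sum_nu_n\xi_n$. The gain equals $(\sigma d-|S|)_+/Z$, which is at most $G/2$ for $G=(\Delta d-|S|)_+$. If $d$ is fixed and $S$ has conditional density at most $K$, then $G$ has conditional mean at most $K\Delta^2d^2$. We may assume $d>0$.

*Case 1: $|\xi+\xi'|\ge d/2$.* Averaging over $u$ alone bounds $G$ by $2\Delta^2d$. If $\xi+\xi'<0$, then $d\le2(\xi^-+\xi'^-)$. If $\xi+\xi'>0$, then $S\ge d/2-\sum_nu_n\xi_n^-$. Since $\Delta\le1/4$, it follows that $G=0$ for all $u$ unless $d\le4\sum_nu_n\xi_n^-$. As $E\sum_nu_n\le1/2$, this case contributes at most $2\Delta^2(4J+2J)=12\Delta^2J$ to $EG$.

*Case 2: $|\xi+\xi'|<d/2$.* Now $\xi$ and $\xi'$ have opposite signs, and their magnitudes differ by a factor less than 3. At the price of a factor 2, assume $\xi=-z<0$, and condition on $z$. Then $\xi'>z/3$ and $d<4z$.

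Let $\rho=\Pr[\xi'>z/3]$, which we may assume positive. Extend $(\xi_n)$ to an infinite i.i.d. sequence, and let $n^*$ be the first index with $\xi_{n^*}>z/3$. It has mean $1/\rho$ and is independent of $\xi'$.

If $n^*\le N$, averaging over $u_{n^*}$ gives $S$ a density of at most $3n^*L/z$, and so bounds $G$ by $48L\Delta^2zn^*$. If $n^*>N$, the same bound follows from $G\le4\Delta z$ and $\Delta n^*>1$. The case has probability at most $\rho$, which cancels the mean of $n^*$. Its contribution to $EG$ is thus at most $96L\Delta^2J$.

Altogether, $EG/2\le(6+48L)\Delta^2J\le50L\Delta^2J$. □

Fix the history before call 1 and the later parameters. Let $\Psi(\theta,\tau)$ be the mean of $V$ when step 1 is run with parameter $\theta$, and each live tie then independently undergoes its future split with probability $\tau$. Thus
$$2R_1=\Psi(\theta_1,1)-\Psi(\theta_1,0).$$

With the other entries fixed, $V$ is a sum of functions of the form $|\langle a,p_x\rangle|$. Raising $\tau$ splits a random tie at rate $1/2$. Raising $\theta$ replaces the uniform distribution by a random point mass at the same rate. The derivative identity and Lemma 2 give
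$$\partial_\tau\Psi\le25L\Delta^2\,\partial_\theta\Psi .$$
Integrating over the unit square and using $0\le\Psi\le1$, we obtain
$$ER_1\le13L\Delta^2. \tag{4}$$

**Later calls.** The reduction may now know which labels are tied, so Lemma 2 is no longer available. We compare small splits with larger ones instead. Convexity says only that halving a split at least halves its gain. We need a factor close to 4, and we get it by smoothing $V$ separately at each scale. Let
$$V_\lambda=\sum_\omega\sqrt{S_\omega^2+\lambda^2W_\omega^2},\qquad\text{so that}\quad V\le V_\lambda\le V+\lambda .$$

**Lemma 3.** *Let $\sigma>0$ and $\lambda=8L\sigma\le1$. In any table, the gain of $V_\lambda$ from splitting one tie by $\sigma/2$ is at most $e^{2/L}/4$ times its gain from splitting that tie by $\sigma$.*

*Proof.* Fix $\omega$. When the entry is $p+tv$, the vector $(S_\omega,\lambda W_\omega)$ has the form $\zeta_0+t\zeta_1$.

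Write $S_\omega=\langle a,\cdot\rangle$ and $W_\omega=\langle a',\cdot\rangle$ as functions of this entry. Coordinatewise, $|a|\le a'$ and $|v|\le p$. Hence both $|\langle a,v\rangle|$ and $|\langle a',v\rangle|$ are at most $\langle a',p\rangle\le\|\zeta_0\|/\lambda$. It follows that $\|\zeta_1\|\le2\|\zeta_0\|/\lambda$.

If $\zeta_0=0$, the term vanishes. Otherwise, for $|t|\le\sigma$, the function $\psi(t)=\|\zeta_0+t\zeta_1\|$ lies within a factor $1\pm1/(4L)$ of $\|\zeta_0\|$. Its second derivative is $\det(\zeta_0,\zeta_1)^2/\psi(t)^3$. On this interval the second derivative therefore varies by a factor of at most
$$\Big(\frac{4L+1}{4L-1}\Big)^3\le e^{2/L}.$$
The gain at $\sigma$ is $\frac12\int_{-\sigma}^\sigma(\sigma-|t|)\psi''(t)\,dt$, which is $\sigma^2/2$ times an average of $\psi''$. Compare with the same formula at $\sigma/2$, and sum over $\omega$. □

Fix $j\ge2$, the history before call $j$, and the later parameters. Let $\Psi(w,\tau)$ be the mean of $V$ when step $j$ is run with parameter $w$, and each tie still live then undergoes its future split with probability $\tau$. Stopped points stay fixed. Thus $2R_j=\Psi(\theta_j,1)-\Psi(\theta_j,0)$.

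For an unstopped tie that is live before step $j$, consider the gain of $V$ from splitting it by $\sigma$, with all other entries drawn as in $\Psi(w,\tau)$. Let $\Gamma(\sigma)$ be the sum of these mean gains. The derivative identity gives
$$\partial_{w_l}\Psi=\Gamma(\sigma_l),\qquad\partial_\tau\Psi\le\tfrac12\Gamma(\sigma_L), \tag{5}$$
where the inequality holds because future splits are at most $\Delta^j=\sigma_L$. Define $\Psi_\lambda$ and $\Gamma_\lambda$ in the same way from $V_\lambda$. The first identity holds for them too.

Fix $\tau$, and put $g_l=E_w\Gamma(\sigma_l)$ and $g_l^\lambda=E_w\Gamma_\lambda(\sigma_l)$. The average of a derivative in $w_l$ is $2L$ times a difference of endpoint values. Since $\Psi\in[0,1]$ and $\Psi_\lambda-\Psi\in[0,\lambda]$,
$$g_1\le2L,\qquad|g_l^\lambda-g_l|\le2L\lambda\quad\text{for all } l. \tag{6}$$
These bounds do not depend on the block length or on the number of entries. This is the reason for randomizing $w$.

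Apply Lemma 3 with $\lambda=8L\sigma_l$, and use (6) on both sides. Since $e^{2/L}/4\le1/2$,
$$g_{l+1}\le\frac{e^{2/L}}4(g_l+2L\lambda)+2L\lambda\le\frac{e^{2/L}}4g_l+24L^2\sigma_l .$$
Unroll the recursion, using $\sigma_l=2^{L-l}\sigma_L$ and $\sigma_L\le\Delta^2$:
$$g_L\le e^2\Big(2L\Delta^2+24L^2\sum_{l<L}4^{-(L-1-l)}\sigma_l\Big)\le e^2\big(2L\Delta^2+96L^2\sigma_L\big)\le800L^2\Delta^2 .$$
Integrating (5) over $\tau$ now gives
$$ER_j\le200L^2\Delta^2. \tag{7}$$

**Choosing the scale.** Take the least $L\ge7$ with $1600\,TL^2\Delta^2\le\epsilon$. Then $L=O(\ln(T/\epsilon))$. The value $L=7$ does not qualify, so minimality gives $\Delta\ge\sqrt{\epsilon/T}/(80L)$. Choose $c$ small enough that $\delta\le\Delta/42$.

By (4), (7) and Markov's inequality, $\sum_jR_j\le\epsilon/2$ with probability at least $3/4$. By Lemma 1, all lazy answers are valid with probability at least $3/4-o(1)$.

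**The final regret.** Call a tie *clean* if $y\ne y'$ and neither label occurs among $y_1,\dots,y_N$. Since $k\ge1/\delta\ge42N$, a tie is clean with probability at least $1-(2N+1)/k\ge1/2$. With probability $1-o(1)$, the unstopped, clean, live ties after step $T$ therefore form at least a fraction $2^{-T-1}-o(1)$ of $X$.

At such a point, $y$ and $y'$ have probability $u/Z$, and no label has more. The last split makes one of them better than every other label by at least $\Delta^T/5$. By Lemma 1(a), the signs of these splits are fair and independent given the output. So, with probability $1-o(1)$, the classifier misses at least a fraction $1/2-o(1)$ of the winners, and
$$r(D,h)\ge\frac{(\Delta/2)^T}{21}\ge\delta^T .$$
This proves the first statement.

For arbitrary $k\ge2$, start every point as the live tie $p=(e_1+e_2)/2$, $v=(e_1-e_2)/2$. Use the second kind of step for all $j=1,\dots,T$, with $\sigma_l=\Delta^j2^{1-l}$, and finish with a split by $\Delta^{T+1}$. Again $\sigma_L\le\Delta^2$, so (7) holds for every call. The same count gives $r(D,h)\ge\delta^{T+1}$. □

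## 6 Discussion

**What SECOC leaves to gain.** SECOC uses one call. With many classes, Theorem 3 shows that no one-call reduction improves its multiclass bound by more than a factor $O(\ln(1/\epsilon))$, even using blocks. By Corollary 2, two calls give a linear transform and three give $O(\epsilon^{3/2})$. Multiclass problems are cost-sensitive problems with 0/1 costs, so Theorem 3 also applies to cost-sensitive reductions.

**Why the sample bound is needed.** A reduction whose sample size could grow with $X$ could estimate $p(x)$ directly on a finite feature space and ignore the oracle.

**Difficulty of created learning problems.** Given $p$, the binary problem at a threshold above $H$ is solved with small error by $m$ evaluations of $p$ and a search over $k^m$ blocks. The search does not depend on $X$, but it is expensive. Regret analysis does not charge for this work, and Theorem 1 takes full advantage of that.

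**Remaining gaps.** With many classes and fixed $T$, the classification bounds differ by a power of $\ln(1/\epsilon)$. For fixed $k$, we show only that the optimal exponent lies between $T/2$ and $(T+1)/2$.
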